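# A Short Proof of the Partial-State DADS Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Karafyllis and Krstic proved that a Deadzone-Adapted Disturbance Suppression (DADS) controller regulates, up to an assigned tolerance, a scalar ODE coupled to unmeasured and possibly infinite-dimensional dynamics. Their theorem assumes quadratic Lyapunov estimates for the unmeasured part, a coupling of at most linear growth in the unmeasured state, bounded disturbances and parameters, and a positive input coefficient bounded away from zero. It applies to sufficiently regular solutions defined for all positive times. We give a short, self-contained proof of this theorem, with the same controller and the same constants. The main observation is that the design conditions remain valid when the gain offset is replaced by the current gain. The damping then dominates four values of a single quadratic function, and one form of Young's inequality handles all the unknown parameters. Neither Barbălat's lemma nor an external lemma on the update law is invoked.

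## 1. Introduction

An adaptive controller must often cope with dynamics that it cannot measure. The available tools include small-gain arguments (see [4]), dynamic gains with leakage (see [3]), nonlinear damping (see [12]), and deadzones in the update law (see [13], and [2] for infinite-dimensional plants). The Deadzone-Adapted Disturbance Suppression (DADS) scheme of Karafyllis and Krstic (see [7, 8]) raises the gain of a nonlinear damping term whenever the output lies outside a deadzone. It has been extended to unmeasured dynamics in [9], to unknown input coefficients in [10], and to strict-feedback systems with unmeasured dynamics in [5].

This note concerns Theorem 1 of [11]. That theorem gives explicit estimates of Input-to-Output Stability type (see [14]) for a scalar Ordinary Differential Equation (ODE) coupled to a system in a Banach space, under Assumptions (A1), (A2) below and with no small-gain condition. Its proof in [11] combines eight auxiliary inequalities and enlarges the resulting terms, in two rounds, until they carry the same power of the gain as the controller. It then applies Lemma 4.1 of [8] to bound the gain, shows that the output has a bounded derivative, and uses Barbălat's lemma. The later work [5] relies on the same two lemmas.

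The proof given here is simpler for three reasons.

(a) The design conditions are monotone in the gain offset, so they can be evaluated at the current gain. They then collapse to the single inequality (4.3). This removes both rounds of enlargement and the long expansions (5.3), (5.6)–(5.8) of [11].

(b) One inequality, (4.1), treats both interconnection parameters and the input coefficient.

(c) The gain bound and the regulation of the output each follow in a few lines from one scalar differential inequality, (4.8). No bound on the control input and no uniform continuity argument is needed.

Several ingredients come from earlier work. The two Lyapunov functions, the splitting of a parameter into the gain and an excess, inequality (4.6), and the restart at a late time are taken from [11]. The early replacement of the input coefficient by a lower bound appears in [10]. No novelty is claimed for the threshold argument in Step 3, since gain bounds of this form appear in [7, 8]. That a one-sided derivative bound can replace uniform continuity was shown in [6], and Step 4 is in the spirit of the direct proof of Barbălat's lemma in [1]. All of these arguments are carried out below and none is quoted as a result.

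Section 2 illustrates the mechanism on a scalar example. Section 3 states the theorem, Section 4 proves it, and Section 5 offers closing comments.

**Notation.** The following conventions are used.

* $\mathbb{R}_+=[0,+\infty)$ and $x^+=\max(x,0)$. The Euclidean norm is $|\cdot|$, and a prime denotes transposition.
* For $r>0$ and $\sigma\ge0$, we set $g_r(\sigma)=\left((\sigma-r)^+\right)^2$. This is non-increasing in $r$.
* $w[t]$ is the value at time $t$ of a function with values in a Banach space, and $\|\cdot\|_\infty$ is the $L^\infty$ norm on $\mathbb{R}_+$.
* Suprema, infima and limits of inputs may be read in the essential sense or for a fixed bounded representative. The proof is the same in both cases.

## 2. Damping in Two Layers: A Simple Example

This section is motivation only. Consider $\dot y=bu+\theta y$ with unknown constants $b>0$, $\theta\ge0$, and let $V=y^2/2$. Given $C,\rho,\tau>0$, put $H(x)=\rho x+x^2/(4\tau)$. Completing a square gives $\sigma x\le H(x)+\tau g_\rho(\sigma)$ for $\sigma,x\ge0$. Set $A=Cy^2+H(y^2)$ and use this inequality with $\sigma=\theta$ and with $\sigma=1/b$:

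$$Cy^2+\theta y^2\le A+\tau g_\rho(\theta),\qquad A\le bH(A)+\tau b\,g_\rho(1/b).$$

Hence every feedback with $-yu\ge H(A)$ achieves

$$\dot V\le-2CV+\tau\left(g_\rho(\theta)+b\,g_\rho(1/b)\right).$$

This two-layer damping underlies the designs in [10, 11]. We will see that the controller of [11] satisfies a condition of the same form, with four terms in place of one.

## 3. The General Result

The plant is

$$\dot y=bu+\left(L(w,y)\right)'\theta_2+d \tag{3.1}$$

with measured state $y\in\mathbb{R}$, control $u\in\mathbb{R}$, and unknown time-varying $d\in\mathbb{R}$, $\theta_2\in\mathbb{R}^n$, $b>0$. The unmeasured state $w$ lies in a Banach space $X$ with norm $\|\cdot\|$, and $L:S\times\mathbb{R}\to\mathbb{R}^n$, where $S\subseteq X$ is a Banach space. The evolution of $w$ is driven by $y$ and by unknown inputs $\theta_1$, $\delta$ with values in Banach spaces $\mho$, $\mathcal{E}$. The assumptions of [11] are the following.

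**(A1)** *For some continuous $\Phi:X\to\mathbb{R}_+$ and some constants $K_1,K_2,G,R>0$,*

$$K_1\|w\|^2\le\Phi(w)\le K_2\|w\|^2\quad\text{for } w\in X, \tag{3.2}$$

$$\dot\Phi\le-\|w\|^2+R^2\|\theta_1\|_\mho^2\,y^2+G\|\delta\|_{\mathcal E}^2\quad\text{for } w\in S, \tag{3.3}$$

*where $\dot\Phi$ agrees with the upper right Dini derivative of $\Phi(w[t])$ along solutions whenever $w[t]\in S$ and that derivative exists.*

**(A2)** *For some known $\phi\in C^\infty(\mathbb{R};\mathbb{R}_+)$,*

$$|L(w,y)|\le\|w\|+\phi(y)|y|\quad\text{for } w\in S,\ y\in\mathbb{R}. \tag{3.4}$$

Fix $\varepsilon,\Gamma,\kappa,a,C>0$ with $2\kappa>a$, and write $V=y^2/2$ and $\rho=\kappa+\exp(z)$. We call $\rho$ the gain and $\kappa$ its offset. The controller is

$$u=-\rho^7\left(P_1(y)+P_2(y)y^2+P_3(y)y^6\right)y, \tag{3.5}$$

$$\dot z=\Gamma\exp(-z)(V-\varepsilon)^+,\quad\text{that is,}\quad\dot\rho=\Gamma(V-\varepsilon)^+, \tag{3.6}$$

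where $P_1,P_2,P_3\in C^\infty(\mathbb{R})$ obey, at every $y\in\mathbb{R}$,

$$P_1\ge\frac{\kappa+4aC+4\kappa^3+4a\kappa\phi+8a\kappa^2}{4a\kappa^6}, \tag{3.7}$$

$$P_2\ge\frac{1}{4a^3\kappa^5}\left(\frac{\left(\kappa+4aC+4\kappa^3+4a\kappa\phi\right)^2}{16\kappa}+\kappa^2+a^2\phi^2+4a^2(\kappa^3+1)\right), \tag{3.8}$$

$$P_3\ge\frac{\left(\kappa^2+a^2\phi^2\right)^2+16a^4}{64a^7\kappa^4}. \tag{3.9}$$

For given inputs, put $\Theta_1=R\|\theta_1\|_\infty$, $\Theta_2=\|\theta_2\|_\infty$, $\beta=\inf_{t\ge0}b(t)$, and define the non-increasing functions

$$\begin{aligned}E_1(r)&=\|d\|_\infty^2+g_r(\Theta_2)+g_r(\Theta_2)^2+2\beta g_r(1/\beta),\\ E_2(r)&=g_r(\Theta_1)^2+2\beta g_r(1/\beta).\end{aligned} \tag{3.10}$$

**Theorem 1 (Karafyllis and Krstic [11]):** *Assume (A1), (A2), $2\kappa>a$ and (3.7)–(3.9). Let $d,\delta,\theta_1,\theta_2,b$ be of class $L^\infty$ on $\mathbb{R}_+$, with $\beta>0$. Let $(w,y,z)$ be a corresponding solution of the closed loop (3.1), (3.5), (3.6) such that $w\in C^0(\mathbb{R}_+;X)$, $w\in L^1((0,T);S)$ for all $T>0$, $z\in C^1(\mathbb{R}_+)$, and $y$, $\Phi(w[\cdot])$ are locally absolutely continuous on $\mathbb{R}_+$. Denote initial values by the subscript $0$. Then, for all $t\ge0$,*

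$$2K_1\|w[t]\|^2+y(t)^2\le\exp(-\mu t)\left(2K_2\|w_0\|^2+y_0^2\right)+2Z/\mu, \tag{3.11}$$

$$z_0\le z(t)\le\ln\left(\exp(z_0)+\frac{\Gamma y_0^2}{4C}+aB\,\frac{2C(1+\exp(z_0))+\varepsilon\Gamma}{4C^2\varepsilon\min(1,\kappa)(1+\exp(z_0))}\right), \tag{3.12}$$

*and*

$$\limsup_{t\to+\infty}\|w[t]\|\le\sqrt{\frac{K_2}{K_1}\left(2\varepsilon R^2\limsup_{t\to+\infty}\|\theta_1[t]\|_\mho^2+G\limsup_{t\to+\infty}\|\delta[t]\|_{\mathcal E}^2\right)}, \tag{3.13}$$

$$\limsup_{t\to+\infty}|y(t)|\le\sqrt{2\varepsilon}, \tag{3.14}$$

*where*

$$\begin{gathered}\mu=\min\left(\frac{2\kappa-a}{2\kappa K_2},\,2C\right),\qquad Z=G\|\delta\|_\infty^2+\frac{a}{\rho_0}\left(E_1(\rho_0)+E_2(\rho_0)\right),\\ B=\frac{1}{2K_1}\left(K_2\|w_0\|^2+\frac{y_0^2}{2}+\frac Z\mu\right)+E_1(\rho_0).\end{gathered} \tag{3.15}$$

*If moreover $d(t)\to0$ and $\delta[t]\to0$ as $t\to+\infty$, and $\liminf_{t\to+\infty}b(t)\ge1/\kappa$, then either $y(t)\to0$ and $\|w[t]\|\to0$, or*

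$$\lim_{t\to+\infty}\rho(t)<\limsup_{t\to+\infty}\max\left(R\|\theta_1[t]\|_\mho,\,|\theta_2(t)|\right). \tag{3.16}$$

Three comments are in order.

- After substitution of (3.10), the constants $\mu,Z,B$ are exactly those in (3.15)–(3.17) of [11].
- As in [11], the theorem estimates given solutions and does not assert their existence.
- The proof below uses neither an upper bound on $b$ nor the smoothness of $\phi$ and $P_i$. It also yields the gain bound (4.10), which is at least as sharp as (3.12).

## 4. Proof of Theorem 1

**Proof of Theorem 1:** By (3.6), $\rho$ is non-decreasing, so $\rho\ge\rho_0>\kappa$. Put

$$\tau=\frac a\rho,\qquad H(x)=\rho x+\frac{x^2}{4\tau}.$$

We use two elementary facts. The first is that, for $\sigma,x\ge0$ and $k\in\{1,2\}$,

$$\frac{\sigma^k}{k}\,x\le\rho^kx+\frac{x^2}{4\tau}+\tau g_\rho(\sigma)^k. \tag{4.1}$$

Indeed, with $\eta=(\sigma-\rho)^+$ we have $\sigma^k/k\le\rho^k+\eta^k$ and $\eta^kx\le x^2/(4\tau)+\tau\eta^{2k}$.

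The second is that, if $f$ is locally absolutely continuous and $\dot f\le-\lambda f+c$ a.e. on $[s,+\infty)$ with constants $\lambda>0$, $c\ge0$, then

$$f(t)\le\exp(-\lambda(t-s))f(s)+c/\lambda\quad\text{for } t\ge s. \tag{4.2}$$

This holds because $\exp(\lambda t)(f(t)-c/\lambda)$ is non-increasing.

**Step 1: The controller.** We claim that

$$-yu\ge H(A_1)+H(A_2)+H(A_3)+H(A_4), \tag{4.3}$$

where $A_1=py^2$, $A_2=qy^4$, $A_3=2\rho^2y^2$, $A_4=y^4/\tau$, and

$$p=C+\rho\phi+\frac{1+4\rho^2}{4\tau}=\frac{\rho+4aC+4\rho^3+4a\rho\phi}{4a},\qquad q=\frac1{4\tau^3}+\frac{\phi^2}{4\tau}=\frac{\rho(\rho^2+a^2\phi^2)}{4a^3}.$$

The right-hand sides of (3.7)–(3.9) are polynomials in $1/\kappa$ with non-negative coefficients. Since $\rho>\kappa$, the three conditions remain true with $\rho$ in place of $\kappa$. They then read

$$\rho^7P_1\ge\rho\left(p+2\rho^2\right),\qquad\rho^7P_2\ge\rho\left(q+\frac1\tau\right)+\frac{p^2+4\rho^4}{4\tau},\qquad\rho^7P_3\ge\frac{q^2+\tau^{-2}}{4\tau}.$$

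Multiplying by $y^2$, $y^4$, $y^8$ respectively and adding gives (4.3).

**Step 2: The state estimate.** For almost every $t$, we have $w[t]\in S$ and $\Phi(w[t])$ is differentiable, so (3.3) and (3.4) apply. All differential inequalities below hold a.e. Since $yu\le0$, it follows from (3.1) and (3.4) that

$$\begin{aligned}\dot V&\le\beta yu+\|d\|_\infty|y|+\Theta_2|y|\,\|w\|+\Theta_2\phi y^2\\&\le\beta yu+\tau\left(\|d\|_\infty^2+\tfrac12\|w\|^2\right)+\frac{y^2}{4\tau}+\frac{\Theta_2^2y^2}{2\tau}+\Theta_2\phi y^2.\end{aligned}$$

Apply (4.1) to the last two terms, with $(k,\sigma,x)=(2,\Theta_2,y^2/\tau)$ and $(1,\Theta_2,\phi y^2)$. Apply it also in (3.3), with $(k,\sigma,x)=(2,\Theta_1,2y^2)$. The results are

$$\dot V\le-2CV+\beta yu+A_1+A_2+\tau\left(\tfrac12\|w\|^2+\|d\|_\infty^2+g_\rho(\Theta_2)+g_\rho(\Theta_2)^2\right), \tag{4.4}$$

$$\dot\Phi\le-\|w\|^2+A_3+A_4+\tau g_\rho(\Theta_1)^2+G\|\delta\|_\infty^2. \tag{4.5}$$

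Next, (4.1) with $(k,\sigma,x)=(1,1/\beta,A_i)$ gives

$$A_i\le\beta H(A_i)+\tau\beta g_\rho(1/\beta). \tag{4.6}$$

By (4.3), the term $\beta yu$ therefore absorbs any selection of the $A_i$, at a cost of $\tau\beta g_\rho(1/\beta)$ for each. Absorb two of them in (4.4), and all four in the sum of (4.4) and (4.5):

$$\begin{aligned}\dot V&\le-2CV+\tau\left(\tfrac12\|w\|^2+E_1(\rho)\right),\\ \dot\Phi+\dot V&\le-\left(1-\tfrac\tau2\right)\|w\|^2-2CV+G\|\delta\|_\infty^2+\tau\left(E_1(\rho)+E_2(\rho)\right).\end{aligned} \tag{4.7}$$

Because $\rho\ge\rho_0>\kappa>a/2$, the second line and (3.2) give $\dot\Phi+\dot V\le-\mu(\Phi+V)+Z$. Now (4.2) and (3.2) prove (3.11).

By (3.11), $\frac12\|w\|^2+E_1(\rho)\le B$. The first line of (4.7) thus gives

$$\dot V\le-2CV+aB/\rho. \tag{4.8}$$

**Step 3: The gain bound.** Since $\rho$ is non-decreasing, (4.8) and (4.2) give

$$V(t)\le\exp(-2C(t-s))V(s)+\frac{aB}{2C\rho(s)}\quad\text{for } t\ge s\ge0. \tag{4.9}$$

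Taking $s=0$ shows that $V\le\bar V:=y_0^2/2+aB/(2C\rho_0)$. Let $\rho_*=\max\left(\rho_0,\,aB/(2C\varepsilon)\right)$. If $\rho$ never equals $\rho_*$, it stays below $\rho_*$ by continuity. If $\rho(s)=\rho_*$ for some $s$, then the last term of (4.9) is at most $\varepsilon$, so $\dot\rho(t)\le\Gamma\bar V\exp(-2C(t-s))$ for $t\ge s$. In both cases, for all $t\ge0$,

$$\rho(t)\le\rho_*+\frac{\Gamma\bar V}{2C}=\max\left(\rho_0,\frac{aB}{2C\varepsilon}\right)+\frac{\Gamma y_0^2}{4C}+\frac{\Gamma aB}{4C^2\rho_0}. \tag{4.10}$$

To obtain (3.12), bound the maximum by the sum, subtract $\kappa$, and use $\min(1,\kappa)\le1$ and $\min(1,\kappa)(1+\exp(z_0))\le\rho_0$. In particular, $\rho$ has a finite limit $\rho_\infty$.

**Step 4: Regulation of the output.** Let $t\ge h>0$. By the mean value theorem, $\dot\rho(s)=(\rho(t)-\rho(t-h))/h$ for some $s\in(t-h,t)$. We have $V(s)\le\varepsilon+\dot\rho(s)/\Gamma$ by (3.6), and $\dot V\le aB/\kappa$ by (4.8). Hence

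$$V(t)\le\varepsilon+\frac{\rho(t)-\rho(t-h)}{\Gamma h}+\frac{aB}{\kappa}\,h.$$

Letting $t\to+\infty$ and then $h\to0$ proves (3.14).

**Step 5: The remaining limits.** By (3.2) and (3.3), $\dot\Phi\le-\Phi/K_2+c_T$ on $[T,+\infty)$, where

$$c_T=\sup_{t\ge T}\left(R^2\|\theta_1[t]\|_\mho^2\,y(t)^2+G\|\delta[t]\|_{\mathcal E}^2\right).$$

Thus (4.2) gives $K_1\limsup_{t\to+\infty}\|w[t]\|^2\le K_2c_T$. Letting $T\to+\infty$ and using (3.14) proves (3.13).

Finally, suppose that $d(t)\to0$, $\delta[t]\to0$, $\liminf_{t\to+\infty}b(t)\ge1/\kappa$, and that (3.16) fails. Step 2 applies equally with initial time $T$, so

$$\limsup_{t\to+\infty}\left(2K_1\|w[t]\|^2+y(t)^2\right)\le2Z_T/\mu,$$

where $Z_T$ is the constant $Z$ formed with $\rho(T)$ and with the bounds of the inputs on $[T,+\infty)$. As $T\to+\infty$, the bounds on $d$ and $\delta$ tend to zero. The corresponding $\Theta_1,\Theta_2$ have limits at most $\rho_\infty$, so $g_{\rho(T)}(\Theta_i)\to0$. The corresponding $1/\beta$ has a limit at most $\kappa<\rho_0$, so $g_{\rho(T)}(1/\beta)=0$ for large $T$. Therefore $Z_T\to0$, which gives $y(t)\to0$ and $\|w[t]\|\to0$. $\lhd$

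## 5. Concluding Remarks

The feedback formula (3.5) and the design conditions (3.7)–(3.9) enter the proof only through (4.3). Under the other hypotheses of Theorem 1, its conclusions therefore hold for every feedback that satisfies (4.3) and uses the update law (3.6). Steps 3 and 4 depend only on (3.6) and (4.8), so they can be reused wherever these two relations hold. We have not examined whether the monotonicity argument of Step 1 also shortens the backstepping designs of [5].

## References

[1] B. Farkas and S.-A. Wegner, "Variations on Barbălat's Lemma", arXiv:1411.1611.

[2] A. Ilchmann and H. Logemann, "Adaptive λ-Tracking for a Class of Infinite-Dimensional Systems", *Systems & Control Letters*, 34, 1998, 11–21.

[3] Z.-P. Jiang and L. Praly, "Design of Robust Adaptive Controllers for Nonlinear Systems with Dynamic Uncertainties", *Automatica*, 34, 1998, 825–840.

[4] Z.-P. Jiang, A. R. Teel and L. Praly, "Small-Gain Theorem for ISS Systems and Applications", *Mathematics of Control, Signals, and Systems*, 7, 1994, 95–120.

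[5] I. Karafyllis, A. Aslanidis and M. Krstic, "Partial-State Deadzone-Adapted Disturbance Suppression Control for Strict-Feedback Systems", arXiv:2610.05797.

[6] I. Karafyllis and A. Chaillet, "Lyapunov Conditions for Uniform Asymptotic Output Stability and a Relaxation of Barbălat's Lemma", arXiv:2012.07607.

[7] I. Karafyllis and M. Krstic, "Deadzone-Adapted Disturbance Suppression Control for Global Practical IOS and Zero Asymptotic Gain to Matched Uncertainties", arXiv:2311.07938.

[8] I. Karafyllis and M. Krstic, *Robust Adaptive Control: Deadzone-Adapted Disturbance Suppression*, SIAM, 2025.

[9] I. Karafyllis and M. Krstic, "Partial-State DADS Control for Matched Unmodeled Dynamics", arXiv:2507.18609.

[10] I. Karafyllis and M. Krstic, "DADS Under Unknown Input Coefficients", arXiv:2510.04117.

[11] I. Karafyllis and M. Krstic, "Beyond Nonlinear Small-Gain Design: DADS with Partial-State Feedback", arXiv:2605.21344.

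[12] M. Krstic, I. Kanellakopoulos and P. V. Kokotovic, *Nonlinear and Adaptive Control Design*, Wiley, 1995.

[13] B. B. Peterson and K. S. Narendra, "Bounded Error Adaptive Control", *IEEE Transactions on Automatic Control*, 27, 1982, 1161–1168.

[14] E. D. Sontag and Y. Wang, "Notions of Input to Output Stability", *Systems & Control Letters*, 38, 1999, 235–248.
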